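\documentclass{article}
\usepackage[margin=1.1in,letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\qout}{q_{\mathrm{out}}}

\title{Locality thresholds for exact determinantal transitions:\\ the limits of retrospective Gauss quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The retrospective Gauss quadrature of Li, Sra and Jegelka performs an exact Markov transition for a determinantal point process, often after reading only a few rows of a sparse kernel. We determine how few rows any exact method can read. Let the kernel have condition number at most $\kappa$ and at most $b+1$ off-diagonal entries per row, and put $\alpha=2\log_b\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Quadrature reads more than $m$ rows with probability $O(m^{-\alpha})$. For Metropolis transitions we prove that this is optimal among all randomized algorithms, up to a constant factor. For Gibbs transitions it is not: the optimal probability is $m^{-2\alpha/(1-\alpha)}$ up to logarithmic factors when $\alpha<1$, and $e^{-\Theta(m)}$ when $\alpha>1$. No reversible rule that accepts a constant fraction as often as Metropolis does better. The expected cost of a transition can be made independent of the dimension below an explicit condition number, and cannot above it. This threshold lies at $\alpha=1$ for Metropolis and at $\alpha=1/2$ for Gibbs.
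\end{abstract}

\section{Introduction}
Many randomized algorithms use a numerical quantity only to set the bias of a coin. For a determinantal point process (DPP) the quantity is a ratio of determinants, which reduces to a \emph{bilinear inverse form} $u^\top A^{-1}u$. Li, Sra and Jegelka~\cite{lsj} observed that the coin can be flipped exactly without evaluating the form. They draw a uniform number first, and then tighten Gauss-Radau bounds until it is clear on which side of the acceptance probability that number falls.

Their method is designed for large sparse kernels, where two geometric rates compete. Each Lanczos iteration shrinks the chance of being undecided by a constant factor, and it can enlarge the set of rows in use by a constant factor. If the first effect wins, the transition is \emph{local}: its expected cost does not depend on the dimension. If the second wins, the cost is polynomial in the dimension.

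It is not clear whether this boundary belongs to the problem or only to quadrature. Another algorithm could choose rows adaptively, use random walks, dispense with the uniform number, or change the acceptance rule. Moreover, a coin can be much cheaper than its bias: one query suffices to flip a coin whose bias is the mean of a long list of bits.

\textbf{Contributions.} We settle this question for the decisions studied in~\cite{lsj}. Table~\ref{tab:main} gives a summary.
\begin{list}{--}{\leftmargin=1em}
\item Retrospective quadrature is optimal for Metropolis transitions, up to a constant factor, in its worst-case tail at every level $m$. An exact step of double greedy needs a constant fraction of all rows, for every $\kappa>1$ (Theorems~\ref{thm:quad} and~\ref{thm:metro}).
\item We prove a lower bound for every reversible acceptance rule (Theorem~\ref{thm:rev}). It rests on a pair of signed, nearly Ramanujan graphs of large girth.
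\item We match this bound with exact Gibbs transitions, which beat every method that decides a comparison with a uniform number (Theorem~\ref{thm:gibbs}). This gives the optimal rates and two sharp thresholds (Corollaries~\ref{cor:rates} and~\ref{cor:thresholds}).
\end{list}

\begin{table}[h]\centering\small
\begin{tabular}{llll}
\toprule
Decision & Optimal $\Prob(\text{more than $m$ rows})$ & Local if & Not local if\\
\midrule
Double greedy & $\Theta(1)$ & --- & $\kappa>1$\\
Metropolis & $\Theta(m^{-\alpha})$ & $\alpha>1$ & $\alpha<1$\\
Gibbs, by comparison & $\Theta(m^{-\alpha})$ & $\alpha>1$ & $\alpha<1$\\
Gibbs, by any method & $\widetilde\Theta(m^{-2\alpha/(1-\alpha)})$ if $\alpha<1$; \ $e^{-\Theta(m)}$ if $\alpha>1$ & $\alpha>1/2$ & $\alpha<1/2$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost of one exact decision. The notation $\widetilde\Theta$ hides powers of $\log m$.}
\label{tab:main}
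\end{table}

\paragraph{Related Work.}
The closest lower bounds concern estimation. Derezi\'nski, Epperly and Meyer~\cite{dem} show that randomized solvers for positive definite systems need $\Omega(\sqrt\kappa\log(1/\eps))$ matrix-vector products, a measure that does not see sparsity. Andoni, Krauthgamer and Pogrow~\cite{akp} show that one coordinate of the solution of a sparse, well-conditioned system can require polynomially many probes of the right-hand side. For an entry of a function of approximate degree $d$ of a $\Delta$-sparse matrix, $\Delta\ge4$, Montanaro and Shao~\cite{ms} prove query bounds $\widetilde\Omega((\Delta/2)^{(d-1)/6})$ and $O(\Delta^{d-1})$. A lower bound for accuracy $\eps$ transfers to coins only at the loss of a factor $\eps^{-2}$, and these results do not locate either threshold. We know of no earlier sharp bound for exact transitions.

Simulating a coin of unknown bias is the subject of Bernoulli factories~\cite{ko}. We use the link between coins and bounded unbiased estimators~\cite{lkpr} and the two-coin algorithm for Barker's rule~\cite{glr}. Exact acceptance from noisy estimates goes back to Kennedy and Kuti~\cite{kk}. Our estimator draws on randomized Chebyshev expansions~\cite{has}, the von Neumann--Ulam method~\cite{fl}, and importance sampling of inner products~\cite{vdn}. The idea of sampling from squared amplitudes by a Markov chain appears, for ground states, in~\cite{bgl}.

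Our hard instances descend from the glued trees of Childs et al.~\cite{childs}, and their analysis from the birthday argument of Goldreich and Ron~\cite{gr}. Alon, Ganguly and Srivastava~\cite{ags} pair the leaves of trees while keeping the girth large, and repair the degrees with a Ramanujan graph. We follow that plan. Their eigenvalue bound is $(3/\sqrt2)\sqrt b$, whereas we need $(2+o(1))\sqrt b$, since losing a constant factor would change the exponent. We get it by joining leaves with paths and by using signs.

\section{Motivating Applications}\label{sec:apps}
\textbf{Determinantal Point Processes.} A DPP with kernel $L\in\mathbb R^{N\times N}$ gives a set $Y$ probability proportional to $\det L_Y$. Fix $o\notin Y$, and write $A=L_{Y\cup\{o\}}$ and $u=L_{Y,o}$. The two \emph{moves} between $Y$ and $Y\cup\{o\}$, insertion and deletion, depend on
\[
 s=\frac{\det A}{\det L_Y}=L_{oo}-u^\top L_Y^{-1}u=\frac1{(A^{-1})_{oo}} .
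\]
The \emph{Metropolis rule} accepts them with probabilities $\qin=\min\{1,s\}$ and $\qout=\min\{1,1/s\}$. The \emph{Gibbs rule} uses $\qin=s/(1+s)$ and $\qout=1/(1+s)$.

\textbf{Other reversible rules.} More generally, let $\qin$ and $\qout$ be arbitrary functions of the input that satisfy detailed balance, $\qin=s\,\qout$. Call the rule \emph{$\eta$-efficient} if always $\max\{\qin,\qout\}\ge\eta>0$. Equivalently, it accepts each move at least $\eta$ times as often as Metropolis. The Gibbs rule is $\frac12$-efficient, so using it costs at most a factor of two in the spectral gap.

\textbf{Submodular optimization.} A step of double greedy~\cite{bfns} for $\log\det$ involves sets $X\subseteq Y$ and an element $o\notin Y$, with ratios $s_X$ and $s_Y$ defined as above. It discards $o$ with probability
$[-\log s_Y]_+/([\log s_X]_++[-\log s_Y]_+)$, where $0/0=0$.

\textbf{The cost of a decision.} Fix an integer $b\ge2$ and a real $\kappa>1$. An \emph{instance} is a tuple $(L,Y,o,\lambda)$ in which $\lambda>0$, $\lambda I\preceq L\preceq\kappa\lambda I$, and $L$ has at most $b+1$ nonzero off-diagonal entries per row. An algorithm is given $N,o,\lambda,b,\kappa$. A \emph{query} names any index $v$. It reports whether $v\in Y\cup\{o\}$ and, if so, returns row $v$ of $A$. For double greedy it does this for both $X$ and $Y$. The cost $Q$ is the number of distinct queries.

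An \emph{implementation} of a rule is a randomized adaptive algorithm that, on every instance and move, halts almost surely and accepts with exactly the prescribed probability $q$. It works \emph{by comparison} if it draws a uniform $p\in(0,1)$ and, almost surely, accepts precisely when $p<q$. The framework of~\cite{lsj} works by comparison.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in asymptotic notation, depend only on $b$ and $\kappa$, and on $\eta$ or a moment order $\gamma$ where these occur.

\section{Background on Gauss Quadrature}\label{sec:background}
Set
\[
 \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=2\log_b\frac1\rho,\qquad\text{so that}\quad\rho^2=b^{-\alpha}.
\]
A symmetric matrix $A$ has its spectrum in $[\lambda,\kappa\lambda]$ if and only if
\begin{equation}\label{eq:W}
 A=\frac{\lambda}{(1-\rho)^2}\bigl((1+\rho^2)I-2\rho W\bigr),\qquad\|W\|\le1 .
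\end{equation}
We work with $g=\lambda(A^{-1})_{oo}=\lambda/s\in[1/\kappa,1]$. Distances refer to the graph of nonzero entries, in which a ball of radius $i$ has at most $3b^i$ vertices. For $|x|\le1$, the Chebyshev polynomials $T_t$ and $U_t$ satisfy
\begin{equation}\label{eq:cheb}
 \frac{(1-\rho)^2}{1+\rho^2-2\rho x}=\frac{1-\rho}{1+\rho}\Bigl(1+2\sum_{t\ge1}\rho^tT_t(x)\Bigr)=(1-\rho)^2\sum_{t\ge0}\rho^tU_t(x).
\end{equation}
Truncating the first series at degree $2i$ leaves an error of at most $\rho^{2i}$.

After $i$ Lanczos iterations on $(L_Y,u)$, either the inverse form is known exactly or the two Gauss-Radau rules with prescribed nodes $\lambda$ and $\kappa\lambda$ enclose it. Both rules have nodes in $[\lambda,\kappa\lambda]$, have nonnegative weights of total $\|u\|^2$, and are exact in degree $2i$~\cite{gm}. These classical facts give our benchmark.

\begin{theorem}[Cost of quadrature]\label{thm:quad}
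For the Metropolis and Gibbs rules, retrospective Gauss-Radau quadrature has $\Prob(Q>m)\le Cm^{-\alpha}$ on every instance and for every $m\ge1$.
\end{theorem}
\begin{proof}
By~\eqref{eq:cheb}, $1/x$ is within $\rho^{2i}/\lambda$ of a polynomial of degree $2i$ on $[\lambda,\kappa\lambda]$. So $s$ is enclosed in an interval of length at most $2\|u\|^2\rho^{2i}/\lambda\le2\kappa^2\rho^{2i}s$. If $4\kappa^2\rho^{2i}\le1$, then $\log s$ is enclosed in an interval of length at most $4\kappa^2\rho^{2i}$. All four acceptance probabilities are $1$-Lipschitz in $\log s$, and $i$ iterations read only rows within distance $i$ of $o$. Hence $\Prob(Q>3b^i)\le4\kappa^2b^{-\alpha i}$.
\end{proof}

\section{Main Theoretical Results}\label{sec:main}
We ask whether Theorem~\ref{thm:quad} can be improved, first for the same rule and then for any rule. The lower bounds are proved in Appendices~\ref{app:metro} and~\ref{app:rev}, and the upper bounds in Appendix~\ref{app:upper}.

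\subsection{Lower Bounds}
\begin{theorem}[Quadrature is optimal for Metropolis]\label{thm:metro}
For every integer $m\ge1$, each of the following holds on some instance of dimension at most $Cm$.
\begin{enumerate}
\item[(i)] Every implementation of a Metropolis insertion has $\Prob(Q>m)\ge cm^{-\alpha}$.
\item[(ii)] Every implementation of a Gibbs insertion by comparison has $\Prob(Q>m)\ge cm^{-\alpha}$.
\item[(iii)] Every implementation of a double greedy step has $\Prob(Q>m)\ge c$.
\end{enumerate}
These bounds hold even if $L$ is known in advance and only $Y$ must be queried.
\end{theorem}

The reason for (i) is that Metropolis must accept whenever $s\ge1$. A rejection therefore certifies that $s<1$, however it was reached. The Gibbs rule never forces an outcome, so a lower bound for it has to be statistical.

\begin{theorem}[All reversible rules]\label{thm:rev}
Fix any implementation of any $\eta$-efficient rule.
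\begin{enumerate}
\item[(i)] For every integer $n\ge C$ there are an instance of dimension at most $n^{15}$ and a move with
\begin{equation}\label{eq:master}
 \E\bigl[\min\{Q,n\}^2\bigr]\ge\frac{c\,n^{2-2\alpha}}{(\log n)^{1+2\alpha}} .
\end{equation}
\item[(ii)] For every integer $m\ge1$ there are an instance of dimension $2m+1$ and a move with $\Prob(Q>m)\ge c\rho^{2m}$.
\end{enumerate}
\end{theorem}

\subsection{Upper Bounds}
The next theorem shows that the room between Theorems~\ref{thm:metro} and~\ref{thm:rev} can be used.

\begin{theorem}[Gibbs without comparison]\label{thm:gibbs}
The Gibbs rule has implementations with the following guarantees on all instances.
\begin{enumerate}
\item[(i)] If $\alpha>1$, one implementation has $\Prob(Q>m)\le Ce^{-cm}$ for all $m$.
\item[(ii)] If $\alpha\le1$, one implementation has $\E[Q^\gamma]\le C$ for every $0<\gamma<2\alpha$.
\item[(iii)] If $\alpha<1$, then for each $m\ge3$ some implementation has $\Prob(Q>m)\le Cm^{-2\alpha/(1-\alpha)}(\log m)^C$.
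\end{enumerate}
\end{theorem}

The implementation in (iii) is tuned to $m$. This is unavoidable: by~\eqref{eq:master}, when $\alpha<1$ no single implementation has a bounded moment of any order $\gamma>2\alpha$.

\subsection{Rates and thresholds}
For a given rule, let $\tau(m)$ be the infimum over implementations of the supremum of $\Prob(Q>m)$ over instances and moves.

\begin{corollary}[Optimal rates]\label{cor:rates}
As $m\to\infty$,
\[
 \tau_{\mathrm{Metropolis}}(m)=\Theta(m^{-\alpha}),\qquad
 \tau_{\mathrm{Gibbs}}(m)=\begin{cases}\widetilde\Theta\bigl(m^{-2\alpha/(1-\alpha)}\bigr),&\alpha<1,\\ e^{-\Theta(m)},&\alpha>1.\end{cases}
\]
The lower bounds for Gibbs hold for every $\eta$-efficient rule.
\end{corollary}
\begin{proof}
Only the Gibbs lower bound for $\alpha<1$ remains to be shown. Take $n=\lceil(m\log^2m)^{1/(1-\alpha)}\rceil$. For large $m$ the right side of~\eqref{eq:master} is at least $2m^2$. The left side is at most $m^2+n^2\Prob(Q>m)$. Hence $\Prob(Q>m)\ge m^2/n^2$.
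\end{proof}

The values $\alpha=1$ and $\alpha=1/2$ correspond to the condition numbers
\[
 \kappa_{\mathrm M}=\Bigl(\frac{b^{1/2}+1}{b^{1/2}-1}\Bigr)^2,\qquad
 \kappa_{\mathrm G}=\Bigl(\frac{b^{1/4}+1}{b^{1/4}-1}\Bigr)^2 .
\]

\begin{corollary}[Locality thresholds]\label{cor:thresholds}
Consider the worst-case value of $\E Q$ over instances of dimension at most $N$.
\begin{enumerate}
\item[(i)] For Metropolis, the optimum is $O(1)$ if $\kappa<\kappa_{\mathrm M}$ and $\Theta(N^{1-\alpha})$ if $\kappa>\kappa_{\mathrm M}$. Quadrature attains both.
\item[(ii)] For Gibbs, the optimum is $O(1)$ if $\kappa<\kappa_{\mathrm G}$. If $\kappa>\kappa_{\mathrm G}$, it is $N^{\Omega(1)}$ for every $\eta$-efficient rule.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), sum Theorem~\ref{thm:quad} over $m<N$, and apply Theorem~\ref{thm:metro}(i) with $m=\lfloor cN\rfloor$. The upper bound in (ii) follows from Theorem~\ref{thm:gibbs}(i) and (ii). For the lower bound, use $\min\{Q,n\}^2\le nQ$ in~\eqref{eq:master} with $n=\lfloor N^{1/15}\rfloor$.
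\end{proof}

With three off-diagonal entries per row, $\kappa_{\mathrm M}\approx34$ and $\kappa_{\mathrm G}\approx134$. Between these values an exact Gibbs transition has constant expected cost, while every exact Metropolis transition has polynomial expected cost in the worst case.

\section{Algorithmic Results and Applications}\label{sec:algos}
We now describe the algorithm behind Theorem~\ref{thm:gibbs}. It computes the first terms of
\begin{equation}\label{eq:series}
 g=(1-\rho)^2\sum_{t\ge0}\rho^t\,U_t(W)_{oo}
\end{equation}
and occasionally samples one later term. A coin needs an estimator that is unbiased and surely bounded. The bound may be large, provided the factor $\rho^t$ compensates for it. The following lemma trades this bound against the number of queries.

\begin{lemma}[Bounded estimators]\label{lem:est}
Let $K=\max\{2,2\alpha/(1-\alpha)\}$ if $\alpha<1$, and $K=2$ otherwise. For all integers $t\ge0$ and $r\ge1$ one can sample $Z_{t,r}$ with
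\[
 \E Z_{t,r}=U_t(W)_{oo},\qquad |Z_{t,r}|\le M_{t,r}:=Cr^8(6r)^{t/r}\,b^{[t-4r]_+/2}.
\]
Sampling takes at most $C(r^5+t)b^r$ queries and, with probability at most $b^{-Kr}$, up to $Cb^{2r}$ more.
\end{lemma}

\subsection{Exact Gibbs transitions}
Choose a cutoff $t_0$. For each $t>t_0$ choose an unbiased estimator $Z_t$ of $U_t(W)_{oo}$ and a number $\beta_t>0$, independent of the instance, such that
\begin{equation}\label{eq:schedule}
 \rho^t|Z_t|\le\beta_t\quad\text{surely},\qquad\beta:=\sum_{t>t_0}\beta_t\le\frac1{2\kappa}.
\end{equation}
We call such a choice a \emph{schedule}. Algorithm~\ref{alg:gibbs} turns any schedule into a transition. The three parts of Theorem~\ref{thm:gibbs} use three different schedules.

\begin{algorithm}[h]\small
\caption{Gibbs update of the element $o$}\label{alg:gibbs}
\begin{algorithmic}
\STATE Compute the sum $\bar g$ of the terms $t\le t_0$ of~\eqref{eq:series}.
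\LOOP
\STATE With probability $\lambda/(\lambda+2)$, \textbf{return} $Y\cup\{o\}$.
\STATE Select each $t>t_0$ with probability $\beta_t$, and nothing with probability $1-\beta$.
\IF{some $t$ was selected}
\STATE Sample a fresh $Z_t$ and set $p=\frac12\bigl(1+(1-\rho)^2\rho^tZ_t/\beta_t\bigr)$.
\ELSE
\STATE Set $p=(\bar g-\beta)/(2-2\beta)$.
\ENDIF
\STATE With probability $p$, \textbf{return} $Y$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Call the part of the loop after its first line a \emph{flip}, and let $F$ be the number of flips.

\begin{lemma}[Exactness]\label{lem:exact}
Each flip returns $Y$ with probability $g/2$. Algorithm~\ref{alg:gibbs} returns $Y\cup\{o\}$ with probability $s/(1+s)$, and $\Prob(F>j)\le(1-\frac1{2\kappa})^j$.
\end{lemma}
\begin{proof}
Since $|g-\bar g|\le\beta$, we have $0\le g-2\beta\le\bar g-\beta\le g\le2-2\beta$. Thus $p\in[0,1]$ in both branches, and
$\E p=\frac12(\beta+g-\bar g)+\frac12(\bar g-\beta)=g/2\ge\frac1{2\kappa}$.
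In one pass through the loop the two outputs have probabilities $\lambda/(\lambda+2)$ and $g/(\lambda+2)$. Their ratio is $\lambda/g=s$.
\end{proof}

\subsection{Swaps in a $k$-DPP}
A swap chooses between $Y\cup\{o\}$ and $Y\cup\{o'\}$. The Gibbs rule takes the first set with probability $g'/(g+g')$, where $g'$ is the value belonging to $o'$. To implement it, repeatedly pick one of the two flips uniformly and run it, until one succeeds; then omit the element whose flip succeeded. The number of flips has the same tail bound, so Theorem~\ref{thm:gibbs} carries over. The lower bounds carry over by adjoining an isolated element $o'$ with $L_{o'o'}=1$. This is allowed because $1\in[\lambda,\kappa\lambda]$ in all our hard instances.

\subsection{Numerical details}
We assume exact real arithmetic and access to uniform random numbers. The arithmetic needed for $Z_{t,r}$ exceeds the query bounds of Lemma~\ref{lem:est} by a factor polynomial in $t$ and $r$. Such factors do not affect the convergence of the sums in Appendix~\ref{app:upper}. For $\kappa<\kappa_{\mathrm G}$, the expected number of operations is therefore also independent of $N$.

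\section{Conclusion}
In the number of rows read, retrospective Gauss quadrature can be improved by at most a constant factor for Metropolis transitions. For Gibbs transitions its exponent can be improved, and we have found the best exponent that any efficient reversible rule allows.

These are worst-case results for a single decision. They do not cover algorithms that maintain a data structure along the chain, and Theorem~\ref{thm:rev} does not allow preprocessing of $L$. We leave open the behavior exactly at the two thresholds, the logarithmic factors in Corollary~\ref{cor:rates}, and the exact power of $N$ above $\kappa_{\mathrm G}$.

\appendix
\section{Proof of Theorem~\ref{thm:metro}}\label{app:metro}
We use the Schur test here and in Appendix~\ref{app:rev}: if $B$ is symmetric, $\phi>0$, and $\sum_w|B_{vw}|\phi(w)\le z\phi(v)$ for all $v$, then $\|B\|\le z$.

Let $k$ be least with $b^k\ge2m$. Take the complete $b$-ary tree of depth $k$ with root $o$, and attach one \emph{pendant} vertex to each of its $b^k$ leaves. Let $W$ be the adjacency matrix divided by $2\sqrt b$. The Schur test with $\phi=b^{-\mathrm{depth}/2}$ gives $\|W\|\le1$. Define $L$ by the right side of~\eqref{eq:W}, with $\lambda$ to be chosen.

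For a set $S$ of leaves, let $Y_S$ consist of the tree vertices other than $o$, together with the pendants of the leaves in $S$. Write $g_S$ for the corresponding value of $g$, which does not depend on $\lambda$. The subscript $*$ denotes the set of all leaves.

\emph{Each pendant matters.} Let $B$ be the adjacency matrix of the tree without pendants. Eliminating the pendants gives $g_S=(1-\rho)^2(R_S)_{oo}$, where
\[
 R_S=\Bigl((1+\rho^2)I-\frac{\rho}{\sqrt b}B-a\sum_{v\in S}e_ve_v^\top\Bigr)^{-1},\qquad a=\frac{\rho^2}{b(1+\rho^2)}.
\]
By the Neumann series, $R_S$ is entrywise nonnegative and nondecreasing in $S$. In the orthonormal basis of normalized level indicators, $R_\emptyset^{-1}$ acts as a tridiagonal matrix of order $k+1$, with diagonal $1+\rho^2$ and off-diagonal $-\rho$. Its determinant is $\sum_{j=0}^{k+1}\rho^{2j}\le(1-\rho^2)^{-1}$. Cramer's rule gives $(R_\emptyset)_{ov}\ge(1-\rho^2)\rho^kb^{-k/2}$ for each leaf $v$. By the resolvent identity,
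\[
 g_*-g_S=(1-\rho)^2a\sum_{\text{leaves }v\notin S}(R_*)_{ov}(R_S)_{vo}\ge2\eps\Bigl(1-\frac{|S|}{b^k}\Bigr),
\]
where $\eps=\frac12a(1-\rho)^2(1-\rho^2)^2\rho^{2k}\ge cm^{-\alpha}$. In particular,
\begin{equation}\label{eq:gap}
 g_\emptyset\le g_*-2\eps,\qquad g_S\le g_*-\eps\quad\text{whenever }|S|\le m.
\end{equation}

\emph{Short runs.} Fix the random seed, and suppose that the run on $Y_*$ makes at most $m$ queries. Let $S$ be the set of leaves that were queried or whose pendant was queried. Then $|S|\le m$, and the run on $Y_S$ is identical. There are finitely many sets $S$. So an outcome that has probability zero on every $Y_S$ with $|S|\le m$ can occur on $Y_*$ only when $Q>m$, up to a null set.

(i) Take $\lambda=g_*-\eps$. By~\eqref{eq:gap}, $s\ge1$ whenever $|S|\le m$, so rejection has probability zero there. On $Y_*$ it has probability $1-\lambda/g_*\ge\eps$.

(ii) Take $\lambda=1$, so that $\qin=1/(1+g)$. Consider the outcome that the algorithm rejects and $p<1/(1+g_*-\eps)$. It has probability zero when $|S|\le m$, and probability at least $\eps/4$ on $Y_*$.

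(iii) Take $\lambda=g_*-\eps$, $X=Y_\emptyset$ and $Y=Y_S$. Then $s_X>1$, and discarding $o$ has probability zero when $|S|\le m$. Closed walks from $o$ of length at most $2k$ visit no pendant, so~\eqref{eq:cheb} gives $g_*-g_\emptyset\le2\rho^{2k}$. On $Y_*$ the probability of discarding is therefore
\[
 \frac{\log(g_*/\lambda)}{\log(g_*/g_\emptyset)}\ge\frac{\eps}{\kappa(g_*-g_\emptyset)}\ge c .
\]
In each part $L$ is fixed and only $Y$ varies. \qed

\section{Proof of Theorem~\ref{thm:rev}}\label{app:rev}
In this appendix $\lambda=1$ and $Y\cup\{o\}$ is the whole ground set, so an instance is specified by $W$ and $o$. We build two signings of one graph with different values of $g$, and show that short runs can hardly tell them apart.

\subsection{Two signed graphs}
We use two published results. For all $b\ge2$ and $R\ge3$ there is a $(b+1)$-regular graph of girth at least $R$ with at most $4b^R$ vertices~\cite{es}. Every $(b+1)$-regular graph has a signed adjacency matrix whose eigenvalues are all at most $2\sqrt b$~\cite{mss}. Apply the second result to the bipartite double cover of a graph given by the first. Since a signed bipartite graph has symmetric spectrum, we obtain a signed $(b+1)$-regular graph $\Gamma_R$ of girth at least $R$, with at most $8b^R$ vertices and norm at most $2\sqrt b$.

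\begin{lemma}\label{lem:graph}
Let $k\ge C$ be an integer and $h=k-\lceil\log_b(10k)\rceil$. There are a $(b+1)$-regular graph $G$ of girth greater than $2h$ with $b^k\le N\le b^{7k}$ vertices, a vertex $o$, and signed adjacency matrices $\Sigma^+,\Sigma^-$ of $G$ such that
\[
 \|\Sigma^\pm\|\le z:=2\sqrt b+2(b+1)/k^2 .
\]
Moreover, the instances $W^\pm=\Sigma^\pm/z$ satisfy $g^+-g^-\ge c\,k^{-1-\alpha}b^{-\alpha k}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the core.} Start with the complete $b$-ary tree of depth $k$ and root $o$. Let $\ell$ be the least integer with $b^{\ell/2}\ge2k$. We join disjoint pairs of leaves by new paths of length $\ell$, called \emph{bridges}, and continue to call the vertices of depth $k$ leaves.

At any stage, let $v$ be an unmatched leaf, and give each path the weight $b^{-\mathrm{length}/2}$. A path from $v$ to another leaf starts with a tree segment, and then alternates between bridges and tree segments. A tree segment goes up $j\le k$ levels and down $j$ levels, in at most $b^j$ ways. So the tree segments from a given leaf have total weight at most $k$. A leaf has at most one bridge, of weight at most $1/(2k)$. The paths from $v$ to leaves thus have total weight at most
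\[
 1+\sum_{i\ge1}k^i(2k)^{-(i-1)}\Bigl(1+\frac1{2k}\Bigr)\le5k .
\]
Hence at most $5kb^h\le b^k/2$ leaves lie within distance $2h$ of $v$. While more than half the leaves are unmatched, we can therefore add a bridge between two unmatched leaves at distance greater than $2h$. The resulting \emph{core} has girth greater than $2h$ and at least $b^k/2$ matched leaves.

\emph{Step 2: regularity.} Take two copies of the core, with $o$ in the first. For each core vertex $v$, with twin $v'$, repeat the following $b+1-\deg v$ times. Take a fresh copy of $\Gamma_{5k}$, delete one edge $\{a,a'\}$, and add edges $\{v,a\}$ and $\{v',a'\}$ with sign $+1$. Call this copy a \emph{gadget}.

The resulting graph $G$ is $(b+1)$-regular and has at most $C\ell b^{6k}\le b^{7k}$ vertices. A nonbacktracking walk that enters a gadget and leaves it again takes at least $5k$ steps. Indeed, it either travels between $a$ and $a'$ or contains a cycle of the gadget. In particular $G$ has girth greater than $2h$. In $\Sigma^+$ all core edges have sign $+1$. To get $\Sigma^-$, negate one edge of each bridge.

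\emph{Step 3: the norm.} Let $d(v)$ be the distance from $v$ to the cores. The vertices with $d\le k$ induce the cores with trees attached. Define $\phi$ on this subgraph by
\[
 \phi=\frac{j+2}{k+2}\,b^{(k-j)/2}\ \text{ at depth $j$},\qquad
 \phi=\frac{b^{-i/2}+b^{-(\ell-i)/2}}{1+b^{-\ell/2}}\ \text{ at position $i$ of a bridge}.
\]
Both formulas give $1$ at the leaves. On the attached trees, multiply $\phi$ by $b^{-1/2}$ at each step away from the cores. The ratio $\sum_{w\text{ adjacent to }v}\phi(w)/\phi(v)$ is at most $2\sqrt b$ on the attached trees. It equals $2\sqrt b$ at depths $0<j<k$ and inside the bridges. At a root it is $\frac32\sqrt b+b^{-1/2}\le2\sqrt b$. At a leaf it is at most
\[
 \sqrt b\,\frac{k+1}{k+2}+\sqrt b+\sqrt b\,b^{-\ell/2}\le2\sqrt b .
\]
By the Schur test, the restriction of $\Sigma=\Sigma^\pm$ to $\{d\le k\}$ has norm at most $2\sqrt b$. So does its restriction to $\{d\ge2\}$, which is a direct sum of principal submatrices of $\Gamma_{5k}$.

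We combine the two bounds by the standard IMS localization formula. Put $\vartheta(v)=\frac\pi2\min\{1,[d(v)-1]_+/k\}$. Let $D_1$ and $D_2$ be diagonal with entries $\cos\vartheta$ and $\sin\vartheta$. They are supported on $\{d\le k\}$ and $\{d\ge2\}$, and $D_1^2+D_2^2=I$. Thus $\|D_1\Sigma D_1+D_2\Sigma D_2\|\le2\sqrt b$. The difference between $\Sigma$ and this matrix has entries $\Sigma_{vw}(1-\cos(\vartheta(v)-\vartheta(w)))$, each of size at most $2/k^2$. Hence $\|\Sigma\|\le z$.

\emph{Step 4: the gap.} Let $(B_t)_{vw}$ be the sum, over nonbacktracking walks of length $t$ from $v$ to $w$, of the product of the edge signs. Then $B_0=I$, $B_1=\Sigma$, $B_2=\Sigma^2-(b+1)I$, and $B_{t+1}=\Sigma B_t-bB_{t-1}$ for $t\ge2$. These recurrences give
\begin{equation}\label{eq:nb}
 \sum_{t\ge0}x^tB_t=(1-x^2)\bigl((1+bx^2)I-x\Sigma\bigr)^{-1}
\end{equation}
and $B_t=b^{t/2}(U_t-b^{-1}U_{t-2})(\Sigma/(2\sqrt b))$ for $t\ge1$. Define $\theta=O(1/k)$ by $\cosh\theta=z/(2\sqrt b)$, $\theta>0$. Then $\|B_t\|\le2(t+1)b^{t/2}e^{\theta t}$.

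Let $\tilde\rho\in(0,\rho)$ solve $\tilde\rho+1/\tilde\rho=(\rho+1/\rho)\cosh\theta$, so that $\tilde\rho=\rho(1-O(k^{-2}))$. Put $x=\tilde\rho/\sqrt b$. For large $k$ the series~\eqref{eq:nb} converges, and
\[
 (1+\rho^2)I-\frac{2\rho}{z}\Sigma=\frac{2\rho}{zx}\bigl((1+bx^2)I-x\Sigma\bigr).
\]
Therefore
\[
 g^+-g^-=\frac{(1-\rho)^2zx}{2\rho(1-x^2)}\sum_{t\ge0}x^t(B^+_t-B^-_t)_{oo},
\]
and the prefactor is at least $c$.

By Step 2, a nonbacktracking walk from $o$ to $o$ of length $t<5k$ stays in the core. It has sign $+1$ under $\Sigma^+$, so the terms with $t<5k$ are nonnegative. Each matched leaf gives such a walk of length $2k+\ell$: descend to the leaf, cross its bridge, and ascend to $o$. This walk has sign $-1$ under $\Sigma^-$. The term $t=2k+\ell$ is thus at least
\[
 b^kx^{2k+\ell}=\tilde\rho^{\,2k+\ell}b^{-\ell/2}\ge c\rho^{2k}b^{-(1+\alpha)\ell/2}\ge c\,k^{-1-\alpha}\rho^{2k}.
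\]
The terms with $t\ge5k$ total at most $4\sum_{t\ge5k}(t+1)(\rho e^\theta)^t\le Ck\rho^{5k}$ in absolute value. For large $k$ this is less than half the previous bound.
\end{proof}

\subsection{Hiding the signs}
Draw a diagonal matrix $D$ of independent uniform signs, replace $\Sigma^\pm$ by $D\Sigma^\pm D$, and label the vertices by a uniformly random permutation. This does not change $g^\pm$. Write $\Prob^\pm$ and $\E^\pm$ for the resulting laws and expectations.

\begin{lemma}\label{lem:hide}
Let $n\ge1$ be an integer with $(b+3)n\le b^{h/2}$. The acceptance probability $q$ of any algorithm satisfies
\[
 |\E^+q-\E^-q|\le\frac3{n^2}\,\E^+\bigl[\min\{Q,n\}^2\bigr].
\]
\end{lemma}
\begin{proof}
By averaging over the seed, we may assume that the algorithm is deterministic. We may also assume that it never repeats a query. Stop it before query $n+1$. Its transcript $\omega$ consists of the label of $o$ and $|\omega|=\min\{Q,n\}$ rows. A row carries no information beyond the labels of the neighbors and the signs of the edges.

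Define a reference law $\Prob^0$ by answering queries from a growing forest. Initially the forest is one root with a uniform label, which is announced as the label of $o$. A queried label that has not yet appeared becomes a new root. The queried node then receives children until its degree is $b+1$. The children get uniformly random distinct unused labels, and the new edges get independent uniform signs. After $j\ge1$ queries there are at most $(b+3)j\le N$ nodes.

Given the forest of $\omega$, define a random map $\iota$ into $G$. Send the first root to $o$ and the other roots to independent uniform vertices. Send the children of each queried node, by a uniform bijection, to the neighbors of its image other than the image of its parent.

We claim that two distinct nodes have the same image with probability at most $b^{-h}$.
\begin{itemize}
\item If they lie in different trees, then one of the trees has a uniform root. As $G$ is regular, each node of that tree has a uniform image, independent of the other tree. The probability is $1/N$.
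\item If they lie in one tree at distance at most $2h$, the path between them maps to a nonbacktracking walk. By the girth, their images differ.
\item Otherwise one of them lies more than $h$ levels below their last common ancestor. Condition on the images of both ancestral paths, except for the last $h$ steps to this node. Those steps are uniform among $b^h$ continuations, whose endpoints are distinct by the girth.
\end{itemize}
Thus $\iota$ is injective with probability at least $1-\frac12(b+3)^2|\omega|^2b^{-h}\ge1-|\omega|^2/(2n^2)$.

Fix an injective value of $\iota$, and let the forest have $f$ nodes and $e$ edges. Under $\Prob^\pm$, consider the event that the image of each node carries that node's label, and the image of each edge carries that edge's sign. The signs on a forest in $G$ are independent and uniform because of $D$. So this event has probability
\[
 \frac{2^{-e}}{N(N-1)\cdots(N-f+1)} .
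\]
It forces the transcript $\omega$, and the events for different $\iota$ are disjoint. The probability of the pair $(\omega,\iota)$ in the reference experiment is the same product, except that each later root contributes $1/N$ in place of a factor $1/(N-i)$. Summing over injective $\iota$ gives
\[
 \Prob^\pm(\omega)\ge\Bigl(1-\frac{|\omega|^2}{2n^2}\Bigr)\Prob^0(\omega)\ge\tfrac12\Prob^0(\omega).
\]

Put $\delta=\E^+[|\omega|^2]/n^2$. Each of the laws $\Prob^\pm$ of $\omega$ is within total variation distance $\E^0[|\omega|^2]/(2n^2)\le\delta$ of $\Prob^0$. Hence they can be coupled to agree except with probability $2\delta$. Also $\Prob^+(Q>n)\le\delta$. Outside these two events, both runs halt with the same output.
\end{proof}

\subsection{Completing the proof}
Consider any two laws on instances with $\lambda=1$ under which $g$ takes constant values $g^+>g^-$. Then $\qout=g\qin$ and $\qin\ge\eta$, so
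\[
 \eta(g^+-g^-)\le(g^+-g^-)\E^+\qin=(\E^+\qout-\E^-\qout)-g^-(\E^+\qin-\E^-\qin).
\]
Since $g^-\le1$, one of the two moves satisfies
\begin{equation}\label{eq:balance}
 |\E^+q-\E^-q|\ge\tfrac12\eta\,(g^+-g^-).
\end{equation}

(i) Take the least $k$ for which $b^{h/2}\ge(b+3)n$. Then $k=\Theta(\log n)$ and $b^k\le Ckn^2$. For large $n$, Lemma~\ref{lem:graph} gives $N\le n^{15}$ and $g^+-g^-\ge c\,n^{-2\alpha}(\log n)^{-1-2\alpha}$. By Lemma~\ref{lem:hide} and~\eqref{eq:balance}, inequality~\eqref{eq:master} holds on average under $\Prob^+$. It therefore holds on some instance.

(ii) Let $W$ be half the signed adjacency matrix of a cycle of length $N=2m+1$. Under $\Prob^\pm$, let the signs be uniform subject to having product $\pm1$. For $t\ge1$, the entry $T_t(W)_{oo}$ is $(\pm1)^{t/N}$ if $N$ divides $t$, and $0$ otherwise. So~\eqref{eq:cheb} gives $g^+-g^-\ge c\rho^N$. Any $m$ queries reveal fewer than $N$ signs, which are uniform under both laws. Hence $|\E^+q-\E^-q|\le\Prob^+(Q>m)$, and~\eqref{eq:balance} finishes the proof. \qed

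\section{Proofs for the Gibbs Algorithm}\label{app:upper}
Write $U_t$ for $U_t(W)$, with $U_{-1}=0$. We use
\begin{equation}\label{eq:add}
 \|U_t\|\le t+1,\qquad U_{i+j}=U_iU_j-U_{i-1}U_{j-1}\quad(i,j\ge0).
\end{equation}
The vector $U_ie_x$ is supported on the ball of radius $i$ about $x$, and is determined by the rows in that ball. By~\eqref{eq:add}, the entries $(U_j)_{xv}$ with $j\le2r$ are determined by the balls of radius $r$ about $x$ and $v$.

\subsection{Degrees up to $4r$}
\begin{lemma}\label{lem:excursion}
For $0\le t\le4r$ and any vertex $v$, one can sample $Z$ with $\E Z=(U_t)_{vo}$ and $|Z|\le Cr^8$. This takes at most $Cr^5b^r$ queries and, with probability $b^{-Kr}$, up to $Cb^{2r}$ more.
\end{lemma}
\begin{proof}
Put $\psi_j=U_je_v$, $\psi'_j=U_je_o$ and $\mathcal O=\{v,o\}$. Write $t=t_1+t_2$ with $0\le t_1,t_2\le2r$, and define pointwise
\[
 f=\psi_{t_1}\psi'_{t_2}-\psi_{t_1-1}\psi'_{t_2-1},\qquad\nu=\sum_{j=0}^{2r}\bigl(\psi_j^2+(\psi_j')^2\bigr).
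\]
Then $(U_t)_{vo}=\sum_xf(x)$, $|f|\le\nu$, and $\nu\ge1$ on $\mathcal O$.

Write $x\sim y$ if $x=y$ or $W_{xy}\ne0$, and set $\mu(x)=\sum_{y\sim x}(\nu(x)+\nu(y))$. Then $\mu\ge\nu$ and $\sum_x\mu(x)\le\Lambda:=4(b+2)(2r+1)^3$. On $\Omega=\{\mu>0\}$, consider the chain
\[
 P(x,y)=\frac{\nu(x)+\nu(y)}{\mu(x)}\qquad(y\sim x),
\]
which is reversible with respect to $\mu$. Taking a step from $x$ and evaluating $f(x)/\mu(x)$ need $Cb^r$ queries.

\emph{The chain reaches $\mathcal O$ quickly.} Let $\phi$ vanish on $\mathcal O$ and outside $\Omega$. Summing over ordered pairs, its Dirichlet form is
\[
 \mathcal E=\langle\phi,(I-P)\phi\rangle_\mu=\sum_{x\sim y}\nu(y)\bigl(\phi(x)-\phi(y)\bigr)^2 .
\]
Let $\Phi=\mathrm{diag}(\phi)$ and $d_j=(\Phi W-W\Phi)\psi_j$. The rows of $W$ have Euclidean norm at most one, so the Cauchy--Schwarz inequality gives
\[
 \|d_j\|^2\le\sum_{x\sim y}\psi_j(y)^2\bigl(\phi(x)-\phi(y)\bigr)^2 .
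\]
We have $\Phi\psi_{-1}=\Phi\psi_0=0$ and $\Phi\psi_{j+1}=2W\Phi\psi_j-\Phi\psi_{j-1}+2d_j$. Hence $\Phi\psi_j=2\sum_{i=0}^{j-1}U_{j-1-i}d_i$, and for $j\le2r$,
\[
 \|\Phi\psi_j\|^2\le4(2r)^3\sum_{i=0}^{2r-1}\|d_i\|^2 .
\]
Summing over $j$, and doing the same for $\psi'$, we get $\sum_x\nu(x)\phi(x)^2\le4(2r)^4\mathcal E$. Since $\phi(x)^2\le2\phi(y)^2+2(\phi(x)-\phi(y))^2$,
\[
 \sum_x\mu(x)\phi(x)^2=\sum_{x\sim y}\nu(y)\bigl(\phi(x)^2+\phi(y)^2\bigr)\le H\mathcal E,\qquad H:=12(b+2)(2r)^4+2 .
\]
Thus the restriction $P_0$ of $P$ to $\Omega\setminus\mathcal O$ has largest eigenvalue at most $1-1/H$. It is entrywise nonnegative and self-adjoint in $\ell^2(\mu)$, so its norm obeys the same bound. If $\zeta\ge0$ is the hitting time of $\mathcal O$, then
\begin{equation}\label{eq:hit}
 \sum_{x\in\Omega}\mu(x)\Prob_x(\zeta>J)=\langle\mathbf 1,P_0^J\mathbf 1\rangle_\mu\le\Lambda e^{-J/H}.
\end{equation}

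\emph{A truncated excursion.} Put $\delta=b^{-Kr}$ and $J=\lceil H\log(\Lambda/\delta)\rceil\le Cr^5$. Draw $X_0\in\mathcal O$ with probability proportional to $\mu$, run the chain, and let $\sigma\ge1$ be its first return time to $\mathcal O$. Set
\[
 Z_0=\mu(\mathcal O)\sum_{j=0}^{J}\mathbf 1\{j<\sigma\}\frac{f(X_j)}{\mu(X_j)} .
\]
This takes $Cr^5b^r$ queries, and $|Z_0|\le\Lambda(J+1)\le Cr^8$. Reversing paths gives $\mu(\mathcal O)\Prob(X_j=x,\ j<\sigma)=\mu(x)\Prob_x(\zeta=j)$. The bias is therefore
\[
 \Delta:=(U_t)_{vo}-\E Z_0=\sum_{x\in\Omega}f(x)\Prob_x(\zeta>J),
\]
and $|\Delta|\le\delta$ by~\eqref{eq:hit}.

\emph{Removing the bias.} Independently, with probability $\delta$, read all rows within distance $2r+1$ of $\mathcal O$. They determine $f$ and $P$, and $J$ multiplications by $P_0$ then give $\Delta$. Return $Z=Z_0+\Delta/\delta$ in this case and $Z=Z_0$ otherwise. Then $Z$ is unbiased and $|Z|\le|Z_0|+1$.
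\end{proof}

\subsection{Proof of Lemma~\ref{lem:est}}
We maintain a vertex $v$, a degree $t'$ and a weight, initially $o$, $t$ and $1$. While $t'>4r$, put $j=\min\{r,t'-4r\}$ and expand
\[
 (U_{t'})_{vo}=\sum_x(U_j)_{vx}\,(U_{t'-j})_{xo}-\sum_x(U_{j-1})_{vx}\,(U_{t'-j-1})_{xo}.
\]
The coefficients $(U_j)_{vx}$ and $-(U_{j-1})_{vx}$ take at most $3b^r$ queries to compute. By Cauchy--Schwarz, the sum $a$ of their absolute values is at most $(2j+1)\sqrt{3b^j}\le6rb^{j/2}$. If $a=0$, return $0$. Otherwise choose one term with probability proportional to the absolute value of its coefficient. Multiply the weight by $a$ and by the sign of that coefficient, and move to the vertex and degree of that term. This preserves the expectation of the weight times $(U_{t'})_{vo}$.

Every round but the last has $j=r$, and the values of $j$ sum to at most $[t-4r]_+$. So there are at most $t/r$ rounds, and the final weight has size at most $(6r)^{t/r}b^{[t-4r]_+/2}$. Once $t'\le4r$, return the weight times the estimator of Lemma~\ref{lem:excursion}. \qed

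\subsection{Proof of Theorem~\ref{thm:gibbs}}
By Lemma~\ref{lem:exact}, every schedule gives an implementation. Let $Q_1,Q_2,\dots$ be the costs of an infinite sequence of independent flips, each charged also for computing $\bar g$. We may postpone that computation to the first flip, so that $Q\le\sum_jQ_j\mathbf 1\{F\ge j\}$. The variable $Q_j$ is independent of the event $\{F\ge j\}$.

(i) Here $\rho\sqrt b<1$. Fix a constant $r$ with $(6r)^{1/r}\rho\sqrt b<1$, and take $Z_t=Z_{t,r}$ and $\beta_t=\rho^tM_{t,r}$. These $\beta_t$ decay geometrically, so~\eqref{eq:schedule} holds for a constant $t_0$. Sampling $Z_t$ always costs at most $Ct$ queries, whence $\E e^{cQ_1}\le C$. Now
\[
 \Prob(Q>m)\le\Prob(F>j)+\Prob(Q_1+\dots+Q_j>m)\le\bigl(1-\tfrac1{2\kappa}\bigr)^j+C^je^{-cm}.
\]
Take $j$ to be the integer part of a small constant multiple of $m$.

(ii) Take $Z_t=Z_{t,r}$ and $\beta_t=\rho^tM_{t,r}$ with $r=\lceil t/4\rceil$. Then $\beta_t\le Ct^{12}\rho^t$, so~\eqref{eq:schedule} again holds for a constant $t_0$. Let $\gamma<2\alpha$. As $\gamma\le K$, we have $b^{-Kr}b^{2r\gamma}\le b^{r\gamma}$, and so
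\[
 \E[Q_1^\gamma]\le C+C\sum_{t>t_0}t^{12+5\gamma}\,b^{-\alpha t/2}\,b^{\gamma t/4}\le C .
\]
Thus $\E[Q_j^\gamma\mathbf 1\{F\ge j\}]\le C(1-\frac1{2\kappa})^{j-1}$. Sum over $j$, using Minkowski's inequality if $\gamma\ge1$ and subadditivity of $x^\gamma$ if $\gamma<1$.

(iii) Let $r$ be large, and put
\[
 a=10+\frac4{1-\alpha},\qquad t_0=2r,\qquad t_1=\Bigl\lfloor\frac{4r-2a\log_br}{1-\alpha}\Bigr\rfloor .
\]
Computing $\bar g$ takes at most $3b^r$ queries. For $t_0<t\le t_1$, take $Z_t=Z_{t,r}$ and $\beta_t=\rho^tM_{t,r}$. In this range $t/r\le4/(1-\alpha)$ and
\[
 \rho^tb^{[t-4r]_+/2}\le\max\bigl\{\rho^{2r},\,b^{(1-\alpha)t_1/2-2r}\bigr\}\le r^{-a}.
\]
So each of these $\beta_t$ is at most $C/r^2$, and their sum is at most $C/r$. For $t>t_1$, evaluate $Z_t=(U_t)_{oo}$ exactly and take $\beta_t=(t+1)\rho^t$. These sum to at most
\[
 Cr\rho^{t_1}\le Cr^Cb^{-2\alpha r/(1-\alpha)} .
\]
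Hence~\eqref{eq:schedule} holds for large $r$.

A flip costs at most $Cr^5b^r$ queries unless it selects some $t>t_1$ or meets the exceptional event of Lemma~\ref{lem:est}. There are at most $Cr$ flips except with probability $b^{-Kr}$. Since $K\ge2\alpha/(1-\alpha)$, a union bound gives a constant $C_1$ with
\[
 \Prob\bigl(Q>C_1r^6b^r\bigr)\le Cr^Cb^{-2\alpha r/(1-\alpha)} .
\]
Choose the largest $r$ with $C_1r^6b^r\le m$. Then $r\le C\log m$ and $b^r\ge cm/(\log m)^6$, which proves the claim for large $m$. For bounded $m$ it holds after enlarging $C$. \qed

\end{document}
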